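\documentclass[aps,pra,twocolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\gam}{\boldsymbol{\gamma}}
\newcommand{\sig}{\boldsymbol{\sigma}}
\newcommand{\ta}{\boldsymbol{\tau}}
\newcommand{\vs}{\boldsymbol{\varsigma}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\T}{{\sf T}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{An Elementary Proof of Monogamy for Gaussian R\'{e}nyi-$\boldsymbol 2$ Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Adesso, Girolami and Serafini that Gaussian R\'{e}nyi-$2$ entanglement is monogamous for all Gaussian states, pure or mixed, of any number of single-mode parties. The proof splits the entanglement of a pure state exactly between two explicit pure states, by comparing two diagonal $2\times2$ matrices. No optimization problem is solved and no matrix mean is used. A second short argument, which uses Williamson's normal form, recovers the known extension to any number of modes per party.
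\end{abstract}

\maketitle

Entanglement is called monogamous when the amount that one party shares with a group is at least the sum of the amounts it shares with the individual members. Inequalities of this kind hold for the tangle of qubits \cite{ckw,osborne} and for a Gaussian analogue of the tangle \cite{hiroshima}. Adesso, Girolami and Serafini \cite{ags} proposed to quantify the correlations of Gaussian states by the R\'{e}nyi-$2$ entropy ${\cal S}_2(\rho)=-\ln\text{tr}\,\rho^2$, and supported the proposal with two theorems. The first, strong subadditivity of ${\cal S}_2$ on Gaussian states, is a form of a classical determinant inequality. The second, which carries the technical difficulty, says that the associated entanglement measure ${\cal E}_2$ is monogamous on Gaussian states with one mode per party.

Their proof of monogamy passes through a Koashi--Winter relation \cite{koashi} and a variational formula for two-mode entanglement \cite{geof,ordering}. It ends with a Karush--Kuhn--Tucker analysis of a function of four variables. The simplest earlier proof that we know is due to Lami, Hirche, Adesso and Winter \cite{schur}, and allows any number of modes per party. They show that the matrix geometric mean $\gam\#(\Om\gam^{-1}\Om^\T)$ is a pure covariance matrix lying below $\gam$. They then bound its local block by Ando's inequality for positive maps \cite{ando}, and deduce that ${\cal E}_2$ is at most half the mutual information. A further proof identifies ${\cal E}_2$ with a Gaussian squashed entanglement \cite{logdet}.

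In this Letter we prove the monogamy theorem of Ref.~\cite{ags} without these tools. Given a pure Gaussian state of $ABC$, with $A$ and $B$ single modes, we write down a pure state of $AB$ and a pure state of $AC$, both admissible in the definition of ${\cal E}_2$. In suitable coordinates, the covariance matrices of $A$ in the three states are
\begin{equation}\label{eq:idea}
\begin{pmatrix}a&0\\0&a\end{pmatrix},\qquad
\begin{pmatrix}a&0\\0&1/v\end{pmatrix},\qquad
\begin{pmatrix}v&0\\0&a\end{pmatrix}.
\end{equation}
The first determinant is the product of the other two, and monogamy follows. The Appendix treats parties with several modes.

\noindent{\bf Gaussian states and their R\'{e}nyi-$\bf 2$ entropy.}---
Consider $n$ modes with quadratures $(q_1,p_1,\ldots,q_n,p_n)$ and symplectic form $\Om=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)^{\oplus n}$. Up to local displacements, a Gaussian state $\rho$ is specified by its covariance matrix (CM). This is a real symmetric matrix $\gam>0$ obeying the uncertainty relation $\gam+i\Om\ge0$. One has ${\cal S}_2(\rho)=\frac12\ln\det\gam$. A real symmetric $\gam>0$ is the CM of a pure Gaussian state if and only if \cite{geof}
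\begin{equation}\label{eq:pure}
\gam\,\Om\,\gam=\Om\,,
\end{equation}
and we then call $\gam$ pure.

For disjoint sets $X,Y$ of quadratures, $\gam_X$ denotes the principal submatrix on $X$, and $\vs_{XY}$ the block with rows $X$ and columns $Y$. The Schur complement
\begin{equation}\label{eq:schur}
\gam_{X|Y}=\gam_X-\vs_{XY}\,\gam_Y^{-1}\,\vs_{XY}^\T
\end{equation}
satisfies $0<\gam_{X|Y}\le\gam_X$.

For completeness we recall the first theorem of Ref.~\cite{ags}, which we need only in the Appendix. It is the Hadamard--Fischer inequality, and the proof below is classical \cite{classical}; we claim no simplification of it.

\begin{theorem}\label{teo}
For any real $\gam>0$ and disjoint index sets $A,B,C$, with the empty determinant equal to $1$,
\begin{equation}
\frac{\det\gam_{ABC}}{\det\gam_{BC}}\le\frac{\det\gam_{AB}}{\det\gam_B}\,.
\end{equation}
In particular, ${\cal S}_2$ is strongly subadditive on Gaussian states.
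\end{theorem}
\noindent{\it Proof.} View $\gam$ as the Gram matrix of linearly independent vectors. Adjoining a vector to a family multiplies the Gram determinant by the squared distance of that vector from the span of the family. Adjoin the vectors of $A$ one at a time, starting either from $BC$ or from $B$. At each step the first span contains the second, so the first distance is no larger. \hfill$\blacksquare$

\noindent{\bf Monogamy of Gaussian R\'{e}nyi-$\bf 2$ entanglement.}---
For a Gaussian state $\rho_{AB}$ with CM $\gam_{AB}$, the Gaussian R\'{e}nyi-$2$ entanglement is \cite{ags}
\begin{equation}\label{eq:E2}
{\cal E}_2(\rho_{A:B})=\inf\left\{\tfrac12\ln\det\sig_A:\ \sig\text{ pure},\ \sig\le\gam_{AB}\right\}.
\end{equation}
We use the familiar fact that homodyne detection on part of a pure Gaussian state leaves the rest in a pure Gaussian state \cite{homodyne}. Here is a direct verification.

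\begin{lemma}\label{lem}
Let $\gam$ be a pure CM on two groups of modes $X,Y$, and let $q$ be the set of position quadratures of $Y$. Then $\gam_{X|q}$ is pure.
\end{lemma}
\noindent{\it Proof.} Let the columns of $e$ be the coordinate vectors of $q$, and put $N=I-\gam e\,\gam_q^{-1}e^\T$. The matrix $\gam'=N\gam=\gam N^\T$ has $X$ block $\gam_{X|q}$, and its $q$ rows and columns vanish. By Eq.~(\ref{eq:pure}),
\[
\gam'\Om\gam'=N\Om N^\T.
\]
Take the $X$ block of both sides. On the left it is $\gam_{X|q}\Om_X\gam_{X|q}$, since every nonzero entry of $\Om_Y$ has an index in $q$. On the right it is $\Om_X$, since $e^\T\Om e=0$ and the $X$ rows of $\Om e$ vanish. \hfill$\blacksquare$

\begin{theorem}\label{teomono}
Every Gaussian state, pure or mixed, of $n\ge2$ single-mode parties $A_1,\ldots,A_n$ satisfies
\begin{equation}\label{eq:mono}
{\cal E}_2(\rho_{A_1:A_2\ldots A_n})\ge\sum_{j=2}^n{\cal E}_2(\rho_{A_1:A_j})\,.
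\end{equation}
\end{theorem}
\noindent{\it Proof.} Let $\gam$ be a pure CM on $ABC$, where $A$ and $B$ are single modes and $C$ is arbitrary. We claim that there are pure CMs $\sig\le\gam_{AB}$ and $\ta\le\gam_{AC}$ with
\begin{equation}\label{eq:split}
\det\sig_A\,\det\ta_A=\det\gam_A\,.
\end{equation}

Real $2\times2$ matrices of determinant $1$ are symplectic, so congruence by them on $A$ and on $B$ does not affect the claim. Use them to make $\gam_A$ and $\gam_B$ multiples of the identity. Then diagonalize $\vs_{AB}$ by two rotations (a singular value decomposition, with signs allowed). In the ordering $(q_A,q_B,p_A,p_B)$ this gives the standard form \cite{standard}
\[
\gam_{AB}=Q\oplus P,\quad
Q=\begin{pmatrix}a&c\\c&b\end{pmatrix},\quad
P=\begin{pmatrix}a&d\\d&b\end{pmatrix}.
\]
Now choose
\begin{equation}\label{eq:choice}
\sig=Q\oplus Q^{-1},\qquad\ta=\gam_{AC|q_B}\,.
\end{equation}
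The matrix $\sig$ satisfies Eq.~(\ref{eq:pure}). The uncertainty relation $\left(\begin{smallmatrix}Q&iI\\-iI&P\end{smallmatrix}\right)\ge0$ says that $P\ge Q^{-1}$, so $\sig\le\gam_{AB}$. The matrix $\ta$ is pure by Lemma~\ref{lem}, and $\ta\le\gam_{AC}$ by Eq.~(\ref{eq:schur}). With $v=a-c^2/b$ we read off
\[
\sig_A=\diag(a,1/v),\qquad\ta_A=\diag(v,a).
\]
The product of their determinants is $a^2=\det\gam_A$, which proves the claim.

Next let $\rho_{ABC}$ be any Gaussian state of these modes, with CM $V$. For each pure $\gam\le V$, the claim supplies pure $\sig\le V_{AB}$ and $\ta\le V_{AC}$ obeying Eq.~(\ref{eq:split}). Hence
\[
{\cal E}_2(\rho_{A:B})+{\cal E}_2(\rho_{A:C})\le\tfrac12\ln\det\gam_A\,,
\]
and the infimum over $\gam$ gives
\begin{equation}\label{eq:three}
{\cal E}_2(\rho_{A:B})+{\cal E}_2(\rho_{A:C})\le{\cal E}_2(\rho_{A:BC})\,.
\end{equation}
Apply this with $A=A_1$, $B=A_j$ and $C=A_{j+1}\ldots A_n$, and sum over $j=2,\ldots,n-1$, to obtain Eq.~(\ref{eq:mono}). \hfill$\blacksquare$

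Several ingredients of this proof come from earlier work. Removing one party at a time follows Refs.~\cite{osborne,ags}. Measuring $B$ in order to decompose the state of $AC$ is the idea behind the Koashi--Winter relation \cite{koashi}, also used in Ref.~\cite{ags}. The pure CMs $M\oplus M^{-1}$ with $P^{-1}\le M\le Q$ were studied by Wolf {\it et al.} \cite{geof}. The link between ${\cal E}_2$ and homodyne correlations is exploited, for key distillation, in Ref.~\cite{key}.

What we add is the matched choice (\ref{eq:choice}). References~\cite{hiroshima,ags} take $M$ on the curve where $Q-M$ and $M-P^{-1}$ are both singular, which contains the optimum, and Ref.~\cite{ags} compares the result with heterodyne detection of $B$. We take the endpoint $M=Q$ and homodyne detection. The entanglement of $\sig$ and the entropy that the measurement removes from $A$ are then the same number, $\frac12\ln(a/v)$, which is the Shannon mutual information of $q_A$ and $q_B$. No inequality between them remains to be proved.

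In particular, let ${\cal J}_2(\rho_{A|B})$ be the supremum of the decrease in ${\cal S}_2(\rho_A)$ over Gaussian measurements on $B$, of which homodyne detection is a limit. The construction of $\sig$ used only the uncertainty relation for $\gam_{AB}$. Every two-mode Gaussian state therefore satisfies
\begin{equation}
{\cal E}_2(\rho_{A:B})\le\tfrac12\ln(a/v)\le{\cal J}_2(\rho_{A|B})\,.
\end{equation}
The comparison of the outer terms is what the Karush--Kuhn--Tucker analysis of Ref.~\cite{ags} was needed for.

\noindent{\bf Conclusions.}---
For Gaussian states of single-mode parties, monogamy of ${\cal E}_2$ follows from the identity (\ref{eq:split}). Its proof needs only the two-mode standard form, the uncertainty relation and the measurement of one quadrature. When the parties have several modes the standard form is no longer available in general, but homodyne detection still gives monogamy, as the Appendix shows.

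\appendix
\section{Any number of modes per party}

The following extension is due to Lami {\it et al.} \cite{schur}. We keep their intermediate bound, that ${\cal E}_2$ is at most half the mutual information, and their way of concluding from it. We obtain the bound by averaging over two conjugate homodyne measurements, which replaces the geometric mean and Ando's inequality. The additional input is Williamson's theorem \cite{williamson}: for every real positive definite $2m\times2m$ matrix $M$ there is a real $S$ such that $S\Om S^\T=\Om$ and $SMS^\T$ is diagonal.

\begin{theorem}
Inequality (\ref{eq:mono}) holds for every Gaussian state in which each party has finitely many modes.
\end{theorem}
\noindent{\it Proof.} As before, it suffices to prove Eq.~(\ref{eq:three}). Let $\rho_{ABC}$ have CM $V$, and let $\gam\le V$ be pure. For disjoint sets of quadratures write $h(X)=\frac12\ln\det\gam_X$ and
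\[
h(X|Y)=\tfrac12\ln\det\gam_{X|Y}=h(XY)-h(Y)\,.
\]
By Williamson's theorem, choose canonical positions $q$ and momenta $p$ on $C$ in which $\gam_{C|A}$ is diagonal. Then $h(q|A)+h(p|A)=h(C|A)$. Theorem~\ref{teo} gives $h(q)+h(p)\ge h(C)$.

Lemma~\ref{lem} applies to $p$ as well as to $q$, because $(q,p)\mapsto(p,-q)$ is symplectic. Thus $\gam_{AB|q}$ and $\gam_{AB|p}$ are both pure, and both lie below $\gam_{AB}\le V_{AB}$. Therefore
\begin{align*}
2{\cal E}_2(\rho_{A:B})&\le h(A|q)+h(A|p)\\
&=2h(A)+h(q|A)+h(p|A)-h(q)-h(p)\\
&\le2h(A)+h(C|A)-h(C)\\
&=h(A)+h(B)-h(C)\,.
\end{align*}
The last line uses $h(AC)=h(B)$, which holds because complementary marginals of a pure state have equal purity. Exchanging $B$ and $C$ and adding the two bounds gives ${\cal E}_2(\rho_{A:B})+{\cal E}_2(\rho_{A:C})\le h(A)$. The infimum over $\gam$ yields Eq.~(\ref{eq:three}). \hfill$\blacksquare$

\end{document}
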